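# Stability Without Learning: Static Feedback for Unknown, Stabilizable, Non-Expansive Stochastic Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers for unknown discrete-time linear systems with bounded inputs and unbounded noise store past data in order to learn the plant. We ask whether anything has to be stored. For any input bound and any nondecreasing $h(r)=o(r)$, we construct one randomized, memoryless, time-invariant feedback that keeps $\mathbb E[e^{h(|X_t|)}]$ bounded for every stabilizable plant with $\|A\|\le1$ and every i.i.d. mean-zero disturbance with an exponential moment. If the disturbance also has a density with integrable gradient, one smooth deterministic law $U_t=K(X_t)$ does the same. The restriction on $h$ is sharp: a memoryless time-invariant feedback that keeps the mean of $|X_t|$ bounded on this whole class cannot give exponential tails even for an integrator with Gaussian noise.

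## I. Introduction

A marginally stable plant driven by noise wanders off unless its actuator pushes it back. If the plant is unknown, so is the direction in which to push. The usual remedy is to excite the plant, record its response and fit a model. This paper examines how much of the resulting stability guarantee depends on keeping such a record.

For known Lyapunov stable plants, mean square boundedness under bounded inputs was established in [1], [2]. Siriya, Zhu, Nešić and Pu obtained it for unknown scalar plants by combining least squares with a saturated deadbeat law [3]. In [4], the starting point of this paper, they treat reachable multi-dimensional plants with $\|A\|\le1$. Assuming a large enough saturation level and an excitation condition, they bound the sub-sampled state by $O(\ln(1/\delta))$ with probability $1-\delta$. A predictive control extension is given in [5]. All of these adaptive schemes estimate parameters. Methods for unknown control directions that avoid a model, such as Nussbaum gains [6] and extremum seeking [7], [8], rely on a controller state or a clock instead.

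We ask whether a feedback with *no memory and no clock* can stabilize all the plants considered in [4] at once. There are reasons to expect that it cannot. The same law must work for both $B$ and $-B$. The input may also be far weaker than the noise, so it cannot reliably write information into the state. To our knowledge the question has not been studied. We make two contributions.

Firstly, we show that such a feedback exists. It covers every stabilizable plant with $\|A\|\le 1$ under i.i.d. mean-zero noise with an exponential moment. It needs no condition on the saturation level or on excitation, and it attains any prescribed tail rate short of exponential. For noise with a regular density, including every nondegenerate Gaussian, it can be deterministic and smooth.

Secondly, we show that no such feedback attains a bound of order $\ln(1/\delta)$ on the whole class, even with plant-dependent constants. Thus memory is needed for the exponential tail, but not for any subexponential one.

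The mechanism is a noise-driven ratchet [9]. Transport caused by a periodic force that is out of phase with a periodic *variance* goes back to Büttiker [10]. That current reverses with the sign of $B$, so we modulate the *third moment* of the input instead. Sinusoids of a Lyapunov function, with separate frequencies for separate channels, are borrowed from extremum seeking [7]. We also use state-dependent and subgeometric drift arguments in the manner of [11], [12], and the idea of purifying a mixed strategy with a noisy observation [13].

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $e_\nu$ for coordinate vectors, and $\mathrm i=\sqrt{-1}$. The Fourier transform is $\hat\phi(\xi)=\int e^{-\mathrm i\xi x}\phi(x)\,dx$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the plant, the noise law and $h$.

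## II. Problem Setup

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad t\in\mathbb N_0,\qquad X_0=x_0, \tag{1}$$
with $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$ and $|U_t|\le U_{\max}$. The designer knows $n$, $m$ and $U_{\max}>0$, but not $A$, $B$ or the noise law. After rescaling $B$, we take $U_{\max}=1$.

**Assumption 1.** The $W_t$ are i.i.d., $\mathbb E[W_0]=0$, and $\mathbb E[e^{c|W_0|}]<\infty$ for some $c>0$.

**Assumption 2.** $\|A\|\le1$ and $(A,B)$ is stabilizable.

The next assumption is needed only for deterministic feedback.

**Assumption 3.** $W_0$ has a density whose weak gradient is integrable.

*Remark 1.* Assumptions 1 and 2 are weaker than their counterparts in [4], which require sub-Gaussian noise and reachability.

**Definition 1.** A *static policy* is a law $U_t=\pi(X_t,V_t)$, where $\pi$ is a Borel map into the closed unit ball and the $V_t$ are i.i.d. uniform on $[0,1]$, independent of the disturbances.

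We seek one static policy that gives a high probability stability bound for every plant satisfying Assumptions 1 and 2.

## III. Method and Main Results

A *sublinear rate* is a nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(r)/r\to0$. Given such a rate, our policy is Algorithm 1. It takes values in
$$\mathcal U=\{ve_\nu:\ v\in\{\pm1,\pm\tfrac12\},\ 1\le\nu\le m\}.$$

> **Algorithm 1: Static Input-Constrained Control**
>
> At each time $t$:
> 1. Measure $X_t$.
> 2. Draw $U_t\in\mathcal U$ with the probabilities $p(\cdot\mid X_t)$ in (5).
> 3. Apply $U_t$ to (1).

We now construct $p$. For each *level* $k\ge1$, let $\omega_k=(m(2k+2))^{-n}$. Let $\mathcal J_k$ be the set of triples $j=(k,\nu,\alpha)$, where $1\le\nu\le m$ and $\alpha\in\mathbb N_0^n$ has entries summing to $2k+1$. Then $|\mathcal J_k|\le1/\omega_k$. Assign to the members of $\mathcal J_k$, in any order, the frequencies
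$$\xi_j=\omega_k,\quad \omega_k+\omega_k^{10},\quad \omega_k+2\omega_k^{10},\ \dots$$
For unit vectors $q$, put $\phi_j(q)=\sqrt{(2k+1)!/\alpha!}\;q^\alpha$. For fixed $k$ and $\nu$, the multinomial theorem gives
$$\sum_\alpha\phi_j(q)\phi_j(q')=(q^\top q')^{2k+1}. \tag{2}$$
In particular, $|\phi_j|\le1$ and $|\phi_j(q)-\phi_j(q')|^2\le(2k+1)|q-q'|^2$.

Let $\chi(\pm1)=\pm1$, $\chi(\pm\frac12)=\mp2$, and $a_k(\lambda)=\omega_k^{30}\max\{0,1-|\lambda-k|\}$. Define
$$\mathsf p(ve_\nu;\lambda,r,q)=\frac1{4m}\Big[1+\sum_{k,\alpha}a_k(\lambda)\phi_j(q)\big(\chi(v)\cos\xi_jr+\omega_k^3v\sin\xi_jr\big)\Big], \tag{3}$$
where $j=(k,\nu,\alpha)$. At most two levels contribute, and the sum is odd in $v$ with modulus at most $6\cdot4^{-29}$. Hence $\mathsf p$ is a probability vector. It is also globally Lipschitz in $(\lambda,r,q)$.

The level grows slowly with the radius. Replacing $h$ by $\max\{h(r),\sqrt r\}$ only strengthens the results below, so assume $h(r)\ge\sqrt r$. Choose $r_1=0$ and $r_{k+1}\ge2r_k+1$ so that $h(r)\le\omega_k^{350}r$ whenever $k\ge2$ and $r\ge r_k$. Let $\lambda(r)$ be piecewise linear with $\lambda(r_k)=k$, and define the integer $T(r)=\omega_{\lfloor\lambda(r)\rfloor}^{-70}$. Then $T(r)\uparrow\infty$, and for large $r$,
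$$0\le\lambda'(r)\le2/r,\qquad T(r)\le C(\ln r)^{70n},\qquad h(r)\le r/T(r)^5. \tag{4}$$
Finally, reading $x/|x|$ as $e_1$ at the origin, set
$$p(u\mid x)=\mathsf p\big(u;\lambda(|x|),|x|,x/|x|\big). \tag{5}$$

*Remark 2.* The cosine term in (3) changes the third moment of the input, but not its mean or covariance. This creates a ripple in the distribution of $|X_t|$ that is cubic in the input gain. The sine term adds a small mean input in phase with that ripple, and the plant multiplies it by the gain once more. The net drift is quartic in the gain, so the sign of the gain does not matter.

We now state the main results.

**Theorem 1.** *Fix a sublinear rate $h$ and apply Algorithm 1. For every plant and noise law satisfying Assumptions 1 and 2, there exists $N>0$ such that*
$$\mathbb E\big[e^{h(|X_t|)}\big]\le Ne^{|x_0|-h(t)}+N \tag{6}$$
*for all $x_0\in\mathbb R^n$ and $t\in\mathbb N_0$. Consequently, for each $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
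$$h(|X_t|)\le\ln\big(Ne^{|x_0|-h(t)}+N\big)+\ln(1/\delta).$$

In particular, all moments of the state are bounded. The choice $h(r)=r/\ln\ln(r+e^e)$ gives a radius of order $\ln(1/\delta)\ln\ln\ln(1/\delta)$ as $\delta\to0$, uniformly in time.

**Theorem 2.** *For every sublinear rate $h$, there is a $C^\infty$ map $K:\mathbb R^n\to\mathbb R^m$ with $|K|\le1$ such that $U_t=K(X_t)$ satisfies the conclusion of Theorem 1 for every plant and noise law satisfying Assumptions 1–3.*

*Remark 3.* Theorem 2 relies on both noise and discrete time. Consider first the noiseless scalar integrator $x_{t+1}=x_t+bK(x_t)$ with continuous $K$. Either it has arbitrarily distant equilibria, or $K$ has constant sign near $+\infty$ and pushes outward for one sign of $b$. Consider next the diffusion $dX=bK(X)\,dt+dw$. An invariant probability density must be proportional to $\exp(2b\int_0^xK)$, which cannot be integrable for both $b$ and $-b$.

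To state the converse, let $\mathcal P(b,f)$ denote the plant with $A=e_1e_1^\top\in\mathbb R^{n\times n}$ and $B=be_1e_1^\top\in\mathbb R^{n\times m}$. Its noise coordinates are independent, the first has density $f$, and any others are standard normal. For $n=m=1$ this is the scalar integrator.

Let $f_s$ be the $\mathcal N(0,s)$ density, and let
$$f_\circ(x)=f_2(x)+\eta_\circ(x^3-3x)f_1(x),$$
where $\eta_\circ>0$ is fixed so that $f_2/2\le f_\circ\le3f_2/2$. This is a sub-Gaussian density with mean zero. For $b\ne0$, both $\mathcal P(b,f_\circ)$ and $\mathcal P(b,f_s)$ satisfy Assumptions 1–3.

**Theorem 3.** *Suppose a static policy gives $\sup_t\mathbb E|X_t|<\infty$ from $x_0=0$ on $\mathcal P(b,f_\circ)$ whenever $|b|>0$ is sufficiently small. Apply it to $\mathcal P(b,f_s)$, with any $b\ne0$, $s>0$ and $x_0$. Then there are no constants $N_1,N_2>0$ such that*
$$\limsup_{t\to\infty}P\big(|X_t|>N_1+N_2\ln(1/\delta)\big)\le\delta\quad\text{for all }\delta\in(0,1). \tag{7}$$

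*Remark 4.* One step of memory and a parity bit remove this obstruction. Write $Y_t$ and $w_t$ for the first coordinates of $X_t$ and $W_t$. At even $t$, apply a random sign $u$ on the first channel. At time $t+1$, apply $-u\operatorname{sgn}(Y_{t+1}-Y_t)\operatorname{sgn}(Y_t)$. Given $Y_t\ne0$, the increment $\operatorname{sgn}(Y_t)(Y_{t+2}-Y_t)$ has mean $-|b|P(|w_0|<|b|)<0$ and sub-Gaussian tails. So $e^{\epsilon|Y_t|}$ satisfies a geometric drift condition for small $\epsilon$, and (7) holds on all these plants.

## IV. Proof of Main Results

Section IV-A establishes an inward drift along an undamped orbit of $A$. Section IV-B converts it into Theorems 1 and 2, and Section IV-C proves Theorem 3. All lemmas are proved in the supplementary materials.

### A. Drift Bound

We first separate the undamped modes from the rest.

**Lemma 1.** *Suppose Assumption 2 holds, and let $\mathcal M=\{x:|A^tx|=|x|\text{ for all }t\}$. Then $\mathcal M$ and $\mathcal M^\perp$ are $A$-invariant subspaces, $A^\top Ax=x$ on $\mathcal M$, and $|A^tx|\le Ce^{-ct}|x|$ on $\mathcal M^\perp$. Moreover, $\sum_{t=1}^n|B^\top A^tq|^2\ge c$ for all unit $q\in\mathcal M$.*

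In this subsection, fix a unit vector $q_0\in\mathcal M$ and a number $\lambda_0\ge1$. Constants do not depend on either. Put
$$\ell=\lfloor\lambda_0\rfloor,\quad\omega=\omega_\ell,\quad T=\omega^{-70},\quad a_k=a_k(\lambda_0),\quad q_t=A^tq_0,\quad g_t=B^\top q_{t+1}.$$
By Lemma 1, the coordinate $R_t=q_t^\top X_t$ satisfies
$$R_{t+1}=R_t+g_t^\top U_t+q_{t+1}^\top W_t. \tag{8}$$
Define
$$\varphi_t(\xi)=\mathbb E\big[e^{\mathrm i\xi q_{t+1}^\top W_0}\big],\qquad\rho_t(\xi)=\frac{\varphi_t(\xi)}{4m}\sum_{u\in\mathcal U}e^{\mathrm i\xi g_t^\top u},\qquad\rho_{s,t}=\prod_{s<s'<t}\rho_{s'}.$$
Here $\rho_t$ is the characteristic function of a mean-zero variable with bounded third absolute moment and variance $\sigma_t^2\ge\frac5{8m}|g_t|^2$. By Lemma 1, any $n$ consecutive variances sum to at least $c$. Hence, for $|\xi|\le c$,
$$\rho_t(\xi)=e^{-\sigma_t^2\xi^2/2+O(|\xi|^3)},\qquad|\rho_{s,t}(\xi)|\le Ce^{-c\xi^2(t-s)}. \tag{9}$$

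The next lemma fixes the sign of the drift. The kernel (2) selects times at which the orbit nearly returns to $\pm q_s$, and at those times the summand is close to a sum of fourth powers.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. For $k\in\{\ell,\ell+1\}$, let*
$$H_{s,t}=\operatorname{Re}\Big[\rho_{s,t}(\omega_k)\Big(\sum_\nu g_{s,\nu}^3g_{t,\nu}+O(\omega)\Big)\Big],\qquad\Gamma_k=\sum_{0\le s<t<T}(q_s^\top q_t)^{2k+1}H_{s,t},$$
*where the $O(\omega)$ terms are uniform in $s,t$. Then $\Gamma_k\ge cT$ for all sufficiently large $\ell$.*

We measure the discrepancy between the applied input and the law (3) by
$$\varepsilon_t=\sup_{|\xi|\le1}\sum_{u\in\mathcal U}\Big|\mathbb E\Big[e^{\mathrm i\xi R_t}\big(\mathbf 1_{\{U_t=u\}}-\mathsf p(u;\lambda_0,R_t,q_t)\big)\Big]\Big|.$$
Taking $\xi=0$ shows that $P(U_t\notin\mathcal U)\le\varepsilon_t$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\ell$ is sufficiently large. Under any static policy with $\sum_{t<T}\varepsilon_t\le\omega^{-1}$, we have $\mathbb E[R_T-R_0]\le-2$.*

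*Proof.* Sums over $j=(k,\nu,\alpha)$ run over $\mathcal J_\ell\cup\mathcal J_{\ell+1}$. There are at most $C/\omega$ terms, and in each of them $c\omega\le\omega_k\le\omega$ and $a_k\le\omega^{30}$. Let
$$z_t(\xi)=\mathbb E[e^{\mathrm i\xi R_t}],\qquad\beta^\pm_{t,j}(\xi)=\frac{\varphi_t(\xi)}{8m}\sum_ve^{\mathrm i\xi vg_{t,\nu}}\big(\chi(v)\mp\mathrm i\omega_k^3v\big).$$
From (3) and (8), for $|\xi|\le1$,
$$z_{t+1}(\xi)=\rho_t(\xi)z_t(\xi)+\sum_ja_k\phi_j(q_t)\sum_\pm\beta^\pm_{t,j}(\xi)z_t(\xi\pm\xi_j)+O(\varepsilon_t). \tag{10}$$
Since $\sum_vv\chi(v)=0$ and $\sum_vv^2=5/2$, we also have
$$\mathbb E[R_T-R_0]=\frac5{8m}\sum_{t<T}\sum_ja_k\omega_k^3\phi_j(q_t)g_{t,\nu}\operatorname{Im}z_t(\xi_j)+O(\omega^{-1}). \tag{11}$$
By (9), any recursion $y_{t+1}=\rho_t(\xi)y_t+d_t$ with $0<|\xi|\le c$ obeys
$$\sum_{t<T}|y_t|\le C\xi^{-2}\Big(|y_0|+\sum_{t<T}|d_t|\Big). \tag{12}$$

*Step 1: Sum and difference frequencies.* Note that $\omega_\ell-\omega_{\ell+1}\ge\omega/(\ell+2)\ge\omega^2$. Therefore every $\xi_j+\xi_{j'}$, and every $\xi_j-\xi_{j'}$ with $j\ne j'$, has modulus in $[c\omega^{10},4\omega]$. For such a frequency $\xi$, use $|z_t|\le1$ inside the sum in (10). Then (12) gives
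$$\sum_{t<T}|z_t(\xi)|\le C\omega^{-20}(1+T\omega^{29}+\omega^{-1})\le CT\omega^9.$$

*Step 2: The frequencies $\xi_j$.* Take $\xi=\xi_j$ in (10). Exactly one term in the sum involves $z_t(0)=1$, and Step 1 covers all the others. By (12),
$$\sum_{t<T}\Big|z_t(\xi_j)-a_k\sum_{s<t}\phi_j(q_s)\rho_{s,t}(\xi_j)\beta^-_{s,j}(\xi_j)\Big|\le C\omega^{-2}(1+T\omega^{38}+\omega^{-1})\le CT\omega^{36}.$$
On $[\omega_k,\xi_j]$, each $\rho_{s'}$ has modulus at least $1/2$ and a bounded derivative. So by (9), the derivative of $\rho_{s,t}\beta^-_{s,j}$ there has modulus at most $C(t-s)e^{-c\omega^2(t-s)}$. These bounds sum over $s$ to at most $C\omega^{-4}$. Since $|\xi_j-\omega_k|\le\omega^9$, it follows that
$$\sum_{t<T}\Big|z_t(\xi_j)-a_k\sum_{s<t}\phi_j(q_s)\rho_{s,t}(\omega_k)\beta^-_{s,j}(\omega_k)\Big|\le CT\omega^{35}. \tag{13}$$

*Step 3: The main term.* We have $\sum_v\chi(v)\sin(vy)=2\sin y-4\sin(y/2)=-y^3/4+O(|y|^5)$. Thus
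$$\beta^-_{s,j}(\omega_k)=-\frac{\mathrm i\omega_k^3}{32m}\big(g_{s,\nu}^3+O(\omega)\big),$$
and this quantity does not depend on $\alpha$. Substitute (13) into (11) and sum over $\alpha$ using (2). The error from (13) is at most $C\omega^{-1}\omega^{33}T\omega^{35}$, so
$$\mathbb E[R_T-R_0]=-\frac5{256m^2}\sum_{k=\ell}^{\ell+1}a_k^2\omega_k^6\Gamma_k+O(T\omega^{67}).$$
One of the two levels has $a_k\ge\omega_k^{30}/2$. By Lemma 2, the right-hand side is at most $-c\omega^{-4}+C\omega^{-3}$, which is below $-2$ for large $\ell$. ∎

### B. Stability Bound

The deterministic feedback imitates (5) on a fine spatial grid, so that the disturbance supplies the randomization.

**Lemma 3.** *There is a $C^\infty$ map $K$ with $|K|\le1$, depending only on $p$, with the following property. Under Assumptions 1 and 3, for all $y\in\mathbb R^n$, $|\zeta|\le1$ and $u\in\mathcal U$, the vector $X=y+W_0$ satisfies*
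$$\Big|\mathbb E\Big[e^{\mathrm i\zeta^\top X}\big(\mathbf 1_{\{K(X)=u\}}-p(u\mid X)\big)\Big]\Big|\le\frac C{1+|y|}.$$

Let $\theta(r)=T(r)^{-3}$.

**Proposition 2.** *Use Algorithm 1 under Assumptions 1 and 2, or $U_t=K(X_t)$ under Assumptions 1–3. There exists $r_*$ such that, whenever $r=|x_0|>r_*$,*
$$\mathbb E\big[e^{\theta(r)(|X_{T(r)}|-r)}\big]\le e^{-\theta(r)/2},\qquad\max_{t\le T(r)}\mathbb E\big[e^{\theta(r)(|X_t|-r)}\big]\le2.$$

*Proof.* Take $r$ large, and write $T=T(r)$, $\theta=\theta(r)$ and $\Sigma=\sum_{t<T}(\|B\|+|W_t|)$. Then $|X_t-A^tx_0|\le\Sigma$ for $t\le T$. Jensen's inequality gives $\mathbb E[e^{c\Sigma/T}]\le C$. Since $\theta T\to0$, the second claim follows.

For the first claim, it suffices to find a random variable $Z\ge|X_T|-r$ with $\mathbb E[Z]\le-1$ and $|Z|\le\Sigma+\mathbb E[\Sigma]+1$. Taylor's theorem then gives $\mathbb E[e^{\theta Z}]\le1-\theta+C\theta^2T^2\le e^{-\theta/2}$.

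*Case 1:* $|A^Tx_0|\le r-\mathbb E[\Sigma]-1$. Take $Z=\Sigma-\mathbb E[\Sigma]-1$.

*Case 2:* $|A^Tx_0|>r-\mathbb E[\Sigma]-1$. Take $Z=|X_T|-r$. Only the bound on its mean needs proof.

Write $x_0=y+y'$ with $y\in\mathcal M$ and $y'\in\mathcal M^\perp$. By Lemma 1,
$$\tfrac12|y'|^2\le|y'|^2-|A^Ty'|^2=r^2-|A^Tx_0|^2\le CrT.$$
Hence $0\le r-|y|\le CT$, and $y\ne0$ by (4). We use Section IV-A with $q_0=y/|y|$ and $\lambda_0=\lambda(r)$.

The deviation $\Delta_t=X_t-|y|q_t$ satisfies $|\Delta_t|\le C\sqrt{rT}e^{-ct}+\Sigma$. Let $\mathcal G=\{\Sigma\le r^{1/4}\}$. Since $\mathbb E[\Sigma^4]\le CT^4$, we have $P(\mathcal G^{\mathsf c})\le CT^4/r$. On $\mathcal G$, for $t\le T$, we have $|\Delta_t|\le r^{2/3}$ and $R_t\ge r/2$. Using (4) and $|X_t|^2-R_t^2\le|\Delta_t|^2$, we obtain on $\mathcal G$
$$\Big|\frac{X_t}{|X_t|}-q_t\Big|+|\lambda(|X_t|)-\lambda_0|\le Cr^{-1/3},\qquad0\le|X_t|-R_t\le CTe^{-ct}+Cr^{-1/2}. \tag{14}$$
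As $\mathsf p$ is Lipschitz,
$$\mathbb E\sum_u\big|p(u\mid X_t)-\mathsf p(u;\lambda_0,R_t,q_t)\big|\le\min\{2,CTe^{-ct}\}+Cr^{-1/3}.$$

Under Algorithm 1, this bounds $\varepsilon_t$. Under $K$ there is an additional error, which is at most $2$ for $t=0$. For $t\ge1$, condition on $AX_{t-1}+BU_{t-1}$ and apply Lemma 3. This vector has norm at least $r/2$ on $\mathcal G$, so the additional error is at most $C/r+CP(\mathcal G^{\mathsf c})$. For either policy,
$$\sum_{t<T}\varepsilon_t\le C\ln T\le\omega^{-1}.$$
Proposition 1 now gives $\mathbb E[R_T]\le|y|-2\le r-2$.

Finally, $|X_T|-R_T\le2|\Delta_T|$ always holds, and
$$\mathbb E\big[|\Delta_T|\mathbf 1_{\mathcal G^{\mathsf c}}\big]\le CT^{9/2}r^{-1/2}+CT^4r^{-3/4}\to0.$$
Together with (14), this yields $\mathbb E[|X_T|-R_T]\le1$ for large $r$. Hence $\mathbb E[Z]\le-1$. ∎

*Proof of Theorems 1 and 2.* Let $F(r)=\int_0^r\theta$. Since $\theta$ decreases to zero, we have $F(r')\le F(r)+\theta(r)(r'-r)$, $r\theta(r)\le F(r)\le r$, and $F(r)=o(r)$. By (4), $2h\le F+C$.

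Let $\sigma=\inf\{t:|X_t|\le r_*\}$, $\tau_0=0$ and $\tau_{i+1}=\tau_i+T(|X_{\tau_i}|)$. By Proposition 2 and the strong Markov property,
$$M_i=\mathbf 1_{\{\tau_i<\sigma\}}\exp\Big(F(|X_{\tau_i}|)+\tfrac12\sum_{i'<i}\theta(|X_{\tau_{i'}}|)\Big)$$
is a nonnegative supermartingale.

Fix $t$, and let $I=\min\{i:\tau_{i+1}>t\}$. This is a bounded stopping time, because $\tau_{i+1}$ is known at time $\tau_i$. The second part of Proposition 2 gives
$$\mathbb E\big[e^{F(|X_t|)}\mathbf 1_{\{t<\sigma\}}\big]\le2\mathbb E[M_I]\le2e^{F(|x_0|)}. \tag{15}$$

On $\{t<\sigma\}$ there are two possibilities. If $|X_{\tau_i}|>t$ for some $i\le I$, then $M_i\ge e^{F(t)}$. Otherwise $(I+1)T(t)>t$, and $M_I\ge\exp\big(\frac12\theta(t)(t/T(t)-1)\big)$. In both cases $\sup_iM_i\ge ce^{2h(t)}$ by (4). The maximal inequality for nonnegative supermartingales gives $P(t<\sigma)\le Ce^{F(|x_0|)-2h(t)}$. Combining this with (15) and the Cauchy–Schwarz inequality,
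$$\mathbb E\big[e^{h(|X_t|)}\mathbf 1_{\{t<\sigma\}}\big]\le Ce^{F(|x_0|)-h(t)}. \tag{16}$$

Now decompose according to the last $s\le t$ with $|X_s|\le r_*$, and apply (16) from time $s+1$:
$$\mathbb E\big[e^{h(|X_t|)}\big]\le Ce^{|x_0|-h(t)}+e^{h(r_*)}+C\,\mathbb E\big[e^{F(r_*+\|B\|+|W_0|)}\big]\sum_{d\ge0}e^{-h(d)}.$$
The last expectation is finite because $F(r)=o(r)$. The series converges because $h(d)\ge\sqrt d$. This proves (6), and Markov's inequality gives the high probability bound. ∎

### C. Tail Lower Bound

Fix a static policy, and let $f$ be $f_\circ$ or some $f_s$. On $\mathcal P(b,f)$, for $t\ge1$, the last $n-1$ coordinates of $X_t$ are standard normal. They are independent of the first coordinate and of the past, so they act only as extra randomization. The first coordinate is therefore a Markov chain
$$Y_{t+1}=Y_t+bu_t+w_t,\qquad|u_t|\le1,\qquad t\ge1,$$
in which the conditional law of $u_t$ given $Y_t=y$ does not depend on $b$ or $f$. Denote its mean by $\bar u(y)$.

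In this subsection and the proofs of its lemmas, constants depend only on $f$ and an upper bound for $|b|$.

**Lemma 4.** *Let $b\ne0$.*

*(a) If the laws of $Y_t$ are tight, then a subsequence of their Cesàro averages converges in total variation to an invariant density.*

*(b) Let $\mu$ be an invariant density with finite first moment, and let $Q(z)=-b\int_z^\infty\bar u\mu$. Then $Q$ is positive and integrable, and $\psi=\mu/Q$ is bounded by $C$ and $C$-Lipschitz.*

Since $Q'=b\bar u\mu$, part (b) gives
$$\ln\frac{Q(z')}{Q(z)}=b\int_z^{z'}\bar u\psi,\qquad Q(z)\le|b|\int_z^\infty\mu. \tag{17}$$

For the skewed density $f_\circ$, the first correction to $\psi$ is given by a positive operator.

**Lemma 5.** *Let $f=f_\circ$. There is a real function $\Lambda$, independent of $b$, with $|\Lambda(x)|\le Ce^{-c|x|}$ and $\operatorname{Re}\hat\Lambda>0$ on $\mathbb R$, such that for all sufficiently small $|b|>0$, the function $\psi$ in Lemma 4(b) satisfies*
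$$\|\psi-1-b\,\Lambda*\bar u\|_\infty\le Cb^2.$$

*Proof of Theorem 3.* We first show that stability under skewed noise forces $\bar u$ to vanish on average. Take $f=f_\circ$ and a small $b>0$. By the hypothesis, Lemma 4(a) and Fatou's lemma, the gains $\pm b$ both admit invariant densities with finite first moment. Let $Q_\pm$ be the corresponding functions.

Add the two instances of (17) and use Lemma 5. The terms linear in $b$ cancel, leaving
$$\ln\frac{Q_+(L)Q_-(L)}{Q_+(0)Q_-(0)}=2b^2\int_0^L\bar u\,(\Lambda*\bar u)+O(b^3L). \tag{18}$$
Put $u_L=\bar u\mathbf 1_{[0,L]}$. The decay of $\Lambda$ and Plancherel's theorem give
$$\int_0^L\bar u\,(\Lambda*\bar u)=\frac1{2\pi}\int|\hat u_L|^2\operatorname{Re}\hat\Lambda+O(1).$$
The left-hand side of (18) is bounded above in $L$. Divide by $b^2L$, let $L\to\infty$, and then let $b\to0$. Since $\operatorname{Re}\hat\Lambda$ is continuous and positive,
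$$\int_{-\Xi}^{\Xi}|\hat u_L|^2=o(L)\quad\text{for every fixed }\Xi>0. \tag{19}$$

Now take any $b\ne0$ and $f=f_s$, and suppose (7) holds. Lemma 4(a) provides an invariant density $\mu$ with an exponentially decaying tail. Let $Q$ and $\psi$ be as in Lemma 4(b).

Multiply $\psi$ by a 1-Lipschitz cutoff that equals $1$ on $[0,L]$ and vanishes outside $[-1,L+1]$. For $L\ge1$, the result $\psi_L$ satisfies $\|\psi_L\|_2^2+\|\psi_L'\|_2^2\le CL$. Split Plancherel's integral at $|\xi|=\Xi$, and use (19) and $\|u_L\|_2^2\le L$:
$$\Big|\int_0^L\bar u\psi\Big|=\Big|\int u_L\psi_L\Big|\le o(L)+CL/\Xi.$$
As $\Xi$ is arbitrary, this integral is $o(L)$. By (17), $\int_L^\infty\mu\ge Q(L)/|b|=e^{-o(L)}$. This contradicts the exponential decay. ∎

## V. Example

We illustrate the mechanism by a closed-form calculation with a single frequency $\xi>0$. Take $X_{t+1}=X_t+bU_t+W_t$ with $W_t\sim\mathcal N(0,s)$. For small $a>0$ and $\epsilon\in(0,1]$, let $U_t=v\in\{\pm1,\pm\frac12\}$ with probability
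$$\tfrac14\big[1+a\chi(v)\cos\xi X_t+a\epsilon v\sin\xi X_t\big].$$
The phase $\xi X_t$ modulo $2\pi$ is an ergodic Markov chain. In its stationary regime, the recursion corresponding to (10) gives $z(2\xi)=O(a)$ and then determines $z(\xi)$ up to $O(a^2)$. The mean velocity $\frac58a\epsilon b\operatorname{Im}z(\xi)$ equals
$$-\frac{5a^2\epsilon}{8}\cdot\frac{b\sin(\xi b/2)\,\big(1-\cos(\xi b/2)\big)}{2e^{s\xi^2/2}-\cos(\xi b)-\cos(\xi b/2)}+O(a^3).$$

The leading term is even in $b$ and negative for $0<|\xi b|<2\pi$. In that range the state is carried the same way for either sign of the actuator. The term becomes positive for $2\pi<|\xi b|<4\pi$, which is one reason why Algorithm 1 lowers its frequencies as the radius grows.

## VI. Conclusion

One bounded static policy stabilizes every stabilizable plant with $\|A\|\le1$ under i.i.d. mean-zero noise with an exponential moment. It can be smooth and deterministic when the noise has a density with integrable gradient. Every subexponential tail rate is attainable on this class, and exponential tails are not.

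The result concerns what information a controller needs. Its drift is extremely small and its constants are correspondingly large, so Algorithm 1 is not a practical replacement for the scheme in [4]. The construction also uses the fact that all plants in the class are non-expansive in the same known norm. We do not know whether one bounded static policy can handle all stabilizable Lyapunov stable plants, for which that norm is unknown too.

## Supplementary Materials

### A. Proof of Supporting Results for the Drift Bound

*Proof of Lemma 1.* Each matrix $I-(A^t)^\top A^t$ is positive semidefinite, and $\mathcal M$ is the intersection of their kernels. So $\mathcal M$ is a subspace on which $A^\top A=I$. The map $A$ sends $\mathcal M$ isometrically into itself, hence onto itself. It follows that $A^\top\mathcal M=\mathcal M$ and $A\mathcal M^\perp\subseteq\mathcal M^\perp$.

The real and imaginary parts of an eigenvector with a unimodular eigenvalue lie in $\mathcal M$. Therefore $A$ has spectral radius less than one on $\mathcal M^\perp$.

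Let $\mathcal N=\{q\in\mathcal M:B^\top A^tq=0,\ 1\le t\le n\}$. By the Cayley–Hamilton theorem, $A\mathcal N\subseteq\mathcal N$, so $A\mathcal N=\mathcal N$. Thus $A^\top\mathcal N=\mathcal N$ and $B^\top\mathcal N=0$. If $\mathcal N\ne\{0\}$, then $A^\top$ has a unimodular eigenvalue with an eigenvector annihilated by $B^\top$, contradicting stabilizability. The last claim follows by compactness. ∎

*Proof of Lemma 2.* Since $A$ is an isometry on $\mathcal M$, the number $\gamma_d=q_s^\top q_{s+d}$ does not depend on $s$. Let $\eta\in(0,1)$ be a small constant, fixed below. Call $d\ge1$ a *return lag* if $d\le\omega^{-5/2}$ and $|\gamma_d|\ge1-\eta$.

By (9), all other lags together contribute to $\Gamma_k$, in absolute value, at most
$$CT\big(\omega^{-2}e^{-c\omega^{-1/2}}+\omega^{-5/2}(1-\eta)^{2\ell}\big).$$
This is $o(T)$ as $\ell\to\infty$, because $1/\omega$ is polynomial in $\ell$.

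Let $d$ be a return lag, and put $\varsigma=\operatorname{sgn}\gamma_d$. Then $|g_{s+d}-\varsigma g_s|\le C\sqrt\eta$ for all $s$. By (9), the argument of $\rho_{s,s+d}(\omega_k)$ is $O(d\omega^3)=O(\sqrt\omega)$. Hence
$$\varsigma H_{s,s+d}\ge|\rho_{s,s+d}(\omega_k)|\Big(\sum_\nu g_{s,\nu}^4-C\sqrt\eta-C\sqrt\omega\Big).$$
Again by (9), the weights $|\rho_{s,s+d}(\omega_k)|$ are at least $e^{-C\omega^2d}$, and consecutive weights have ratio $1+O(\omega^2)$. By Lemma 1 and the Cauchy–Schwarz inequality, the sum of $\sum_\nu g_{s,\nu}^4$ over any $n$ consecutive values of $s$ is at least $c$.

Fix $\eta$ small enough, and group the values of $s$ into runs of length $n$. For large $\ell$, each complete run contributes at least $ce^{-C\omega^2d}$. At most one run is incomplete, so
$$\varsigma\sum_{s=0}^{T-1-d}H_{s,s+d}\ge cTe^{-C\omega^2d}-C. \tag{20}$$
In particular, each return lag contributes at least $-C$ to $\Gamma_k$.

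By the pigeonhole principle, two of the first $\lceil Ck^{n/2}\rceil$ vectors $q_t$ are within distance $k^{-1/2}$. So there is a lag $1\le d\le C\omega^{-1/2}$ with $\gamma_d\ge1-1/(2k)$. For large $\ell$ it is a return lag, and $\gamma_d^{2k+1}\ge1/8$. By (20), it contributes at least $cT$. Altogether,
$$\Gamma_k\ge cT-C\omega^{-5/2}-o(T),$$
which proves the lemma. ∎

### B. Proof of the Supporting Result for the Stability Bound

*Proof of Lemma 3.* Subdivide the unit lattice cubes to obtain a locally finite partition of $\mathbb R^n$ into cubes $\mathcal C$ with diameters $d_{\mathcal C}\le1/(2+|x|)$ for all $x\in\mathcal C$. In the interior of each cube, choose disjoint closed boxes $\mathcal C_u$, $u\in\mathcal U$, with
$$\operatorname{vol}(\mathcal C_u)=(1-d_{\mathcal C})\int_{\mathcal C}p(u\mid x)\,dx.$$
Choose smooth functions $\vartheta_{\mathcal C,u}$ with values in $[0,1]$, equal to $1$ on $\mathcal C_u$, and with disjoint supports in the interior of $\mathcal C$. Then $K=\sum_{\mathcal C,u}u\,\vartheta_{\mathcal C,u}$ is smooth and $|K|\le1$.

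Let $D_u=\mathbf 1_{\{K=u\}}-p(u\mid\cdot)$. Within $\mathcal C$, the set $\{K=u\}$ contains $\mathcal C_u$ and misses every other $\mathcal C_{u'}$. Therefore $|\int_{\mathcal C}D_u|\le d_{\mathcal C}\operatorname{vol}(\mathcal C)$. Also $|D_u|\le1$.

Let $f$ be the density of $W_0$, and put $\Psi(x)=e^{\mathrm i\zeta^\top x}f(x-y)$. Subtracting the mean of $\Psi$ on $\mathcal C$ and applying the $L^1$ Poincaré inequality gives
$$\Big|\int_{\mathcal C}\Psi D_u\Big|\le Cd_{\mathcal C}\int_{\mathcal C}\big(|\Psi|+|\nabla\Psi|\big).$$
By Assumption 3, the cubes that meet $\{|x|\ge|y|/2\}$ contribute at most $C/(1+|y|)$ in total. The remaining cubes contribute at most $P(|W_0|>|y|/2)\le C/(1+|y|)$. ∎

### C. Proof of Supporting Results for the Tail Lower Bound

*Proof of Lemma 4.* (a) Each Cesàro average is the convolution of $f$ with the corresponding average of the laws of $Y_t+bu_t$. The latter averages are tight, so a subsequence converges weakly. Since $f$ is bounded and continuous, the convolved densities converge pointwise to a probability density. By Scheffé's lemma they converge in $L^1$. An $L^1$ limit of Cesàro averages is invariant.

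(b) Let $Y\sim\mu$, and let $Y'=Y+bu+w$ be the next state. Let $\mathcal E_z$ be the event that exactly one of $Y,Y'$ exceeds $z$. The discrete Tanaka identity reads
$$(Y'-z)_+-(Y-z)_+=\mathbf 1_{\{Y>z\}}(Y'-Y)+|Y'-z|\mathbf 1_{\mathcal E_z}.$$
Taking expectations gives $Q(z)=\mathbb E[|Y'-z|\mathbf 1_{\mathcal E_z}]$. In particular, $\int Q=\frac12\mathbb E[(Y'-Y)^2]<\infty$.

Let $G(z)=P(|Y-z|\le1)$. Because $f$ is continuous and positive, $G>0$. Moreover, from any point of $[z-1,z+1]$, the chain has probability at least $c$ of landing on the other side of $z$ at distance at least $1$. Hence $Q\ge cG$.

Similarly, stationarity gives $G(z')\ge cG(z)$ whenever $|z-z'|\le1$. Iterating, $G(y)\le Ce^{C|y-z|}G(z)$ for all $y,z$.

Now $\mu(z)=\mathbb E[f(z-Y-bu)]$, and both $f$ and $f'$ have Gaussian decay. Summing over unit intervals for $Y$ gives $\mu+|\mu'|\le CG\le CQ$. Therefore $\psi\le C$, and $\psi'=\mu'/Q-b\bar u\psi^2$ is bounded almost everywhere by $C$. ∎

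*Proof of Lemma 5.* The function
$$\hat f(\xi)=e^{-\xi^2}+\mathrm i\eta_\circ\xi^3e^{-\xi^2/2}$$
is entire and has Gaussian decay in horizontal strips. Moreover, $1-\hat f=\xi^2+O(|\xi|^3)$ near zero, and $1-\hat f$ has no other real zeros. Hence
$$\hat S(\xi)=\frac{\xi^2\hat f(\xi)}{1-\hat f(\xi)}$$
is analytic, with Gaussian decay, in some strip around the real axis. Shifting the contour shows that it is the transform of a real continuous function $S$ with $|S(x)|\le Ce^{-c|x|}$ and $\int S=1$.

Since $Q'=b\bar u\mu$, we have $\mathbb E[bu\,e^{-\mathrm i\xi Y}]=\mathrm i\xi\hat Q(\xi)$. Stationarity and Taylor's formula give
$$\hat\mu=\hat f\;\mathbb E\big[e^{-\mathrm i\xi(Y+bu)}\big]=\hat f\Big(\hat\mu+\xi^2\hat Q-\xi^2b^2\,\mathbb E\Big[u^2\int_0^1(1-\tau)e^{-\mathrm i\xi(Y+\tau bu)}d\tau\Big]\Big).$$
Solving for $\hat\mu$ and inverting the transform,
$$\mu(z)=(S*Q)(z)-b^2\,\mathbb E\Big[u^2\int_0^1(1-\tau)S(z-Y-\tau bu)\,d\tau\Big].$$

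By Lemma 4(b) and (17), $\mu(y)\le CQ(y)\le Ce^{C|b||y-z|}Q(z)$. For small $|b|$, the decay of $S$ dominates this growth, so the last term is $O(b^2Q(z))$. Dividing by $Q(z)$ and using (17),
$$\psi(z)=\int S(y)\exp\Big(-b\int_{z-y}^z\bar u\psi\Big)dy+O(b^2),$$
uniformly in $z$. This first shows that $\psi=1+O(|b|)$. Substituting back and expanding the exponential yields
$$\psi=1+b\,\Lambda*\bar u+O(b^2),\qquad\Lambda(x)=\int_{-\infty}^xS-\mathbf 1_{\{x>0\}}.$$

The function $\Lambda$ decays exponentially, and $\hat\Lambda=(\hat S-1)/(\mathrm i\xi)$. Therefore
$$\operatorname{Re}\hat\Lambda(\xi)=\frac{\xi\operatorname{Im}\hat f(\xi)}{|1-\hat f(\xi)|^2}=\frac{\eta_\circ\,\xi^4e^{-\xi^2/2}}{|1-\hat f(\xi)|^2}.$$
This is positive for $\xi\ne0$, and its value at $\xi=0$ is $\eta_\circ>0$ by continuity. ∎
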